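# WHEN THE KERNEL MUTUAL INFORMATION IS AN UPPER BOUND: A CHARACTERISATION FOR GAUSSIAN SCALE MIXTURE KERNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gretton, Herbrich and Smola showed that the kernel covariance $J$ vanishes exactly at independence. They also proposed the kernel mutual information $M$ as an approximate upper bound, near independence, on the mutual information $I$ of a Parzen window estimate. We determine when these statements can be strengthened to inequalities that hold at any level of dependence. The kernel is any bounded Gaussian scale mixture on $\mathbb R^d$, and also serves as the window.

For data in a fixed ball, each of the bounds $I\le CJ^2$ and $I\le CM$ holds for some $C$ if and only if the spectral density of the kernel has a finite logarithmic integral. Under a regularity assumption on the tail of the kernel, the second constant can be chosen independently of the ball and the kernel size if and only if, in addition, the tail decays at most exponentially. For scale mixtures of Laplace kernels on the line, we prove $I\le\log(1+2M)$, and show that no smaller non-decreasing function of $M$ will do. Gaussian and Student kernels admit no linear bound, even arbitrarily near independence.

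## 1. INTRODUCTION

Independent component analysis separates signals by minimising a contrast, which measures how much dependence is left between the outputs. An optimiser reaches a small value of the contrast, rather than zero. We should therefore like a small value to certify that the outputs share little information.

Gretton, Herbrich and Smola [1] introduced two such contrasts, the kernel covariance (KC) and the kernel mutual information (KMI), building on work of Bach and Jordan [2]. Their Theorem 1 states that the KC is zero precisely for independent variables. They further argue that the KMI bounds the mutual information of a Parzen window estimate. This argument uses a second order expansion about independence, and replaces the minimum of the density estimate over a grid by its minimum over the sample. The bound in the journal version [3] is likewise asserted near independence.

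Later work extended the qualitative statement to all characteristic kernels [4, 5]. It is also known that the squared Hilbert–Schmidt norm of the cross-covariance gives a *lower* bound on the mutual information [6]. The closest upper bound is that of Bach [7], who shows that the von Neumann relative entropy of covariance operators dominates a smoothed Kullback–Leibler divergence. This concerns a different statistic, with a window that differs from the kernel. In the negative direction, Jung and Gao [8] show that total variation does not control the Hellinger distance linearly for Gaussian mixtures.

We give necessary and sufficient conditions for the KC and KMI themselves to bound the Parzen mutual information, within the class of Gaussian scale mixture kernels. For data in a fixed ball, the deciding condition is Krein's logarithmic integral, familiar from prediction theory (Theorem 1). When the integral converges, the independence theorem of [1] strengthens to $I\le CJ^2$. When it diverges, no multiple of the KMI is an upper bound. For kernels with regular tails, we then characterise when a single constant serves for all data and kernel sizes (Theorem 2). Finally, we find the exact bound for scale mixtures of Laplace kernels on the line (Theorem 3).

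Section 2 fixes the terminology and reduces the problem to an inequality in one variable. Section 3 treats bounded data, and Section 4 the uniform and sharp bounds. In Section 5 we apply the results to standard kernels.

## 2. PROBLEM STATEMENT

Throughout, the kernel is $k(x-x')$, where

$$k(x)=\int_0^\infty(2\pi t)^{-d/2}e^{-|x|^2/(2t)}\,\tau(dt),\qquad k(0)<\infty,\tag{2.1}$$

and $\tau$ is a probability measure on $(0,\infty)$. As in [1], $k$ is both reproducing kernel and Parzen window. We set $\hat g(\omega)=\int g(x)e^{-i\omega\cdot x}dx$, and write $k(r)$ and $\hat k(r)$ for the radial profiles. Both are positive and decrease to zero, and $\hat k\le1$. The reproducing kernel Hilbert space $\mathcal H$ consists of the continuous $g\in L^2$ with

$$\|g\|^2=(2\pi)^{-d}\int|\hat g|^2/\hat k<\infty .$$

We have $\sup|g|\le k(0)^{1/2}\|g\|$, and $\langle g,k*\mu\rangle=\int g\,d\mu$ for every finite signed measure $\mu$.

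Let $P$ be a compactly supported distribution on $\mathbb R^d\times\mathbb R^d$, with marginals $P_x,P_y$. We call $P$ a *sample* if it is the empirical distribution of finitely many points, repetitions being allowed. Its cross-covariance is

$$C_{xy}=\int k(\cdot-x)\otimes k(\cdot-y)\,d(P-P_x\otimes P_y)\in\mathcal H\otimes\mathcal H,$$

with singular values $\gamma_1\ge\gamma_2\ge\cdots$. The KC is $J=\gamma_1$. For a compactly supported distribution $Q$ on $\mathbb R^d$, put $\nu(Q)=\min_{\operatorname{supp}Q}k*Q$. With $\nu_x=\nu(P_x)$ and $\nu_y=\nu(P_y)$, the KMI is

$$M=-\frac12\sum_i\log\Big(1-\frac{\gamma_i^2}{\nu_x\nu_y}\Big),\tag{2.2}$$

and we set $M=\infty$ if $J^2\ge\nu_x\nu_y$. For a sample this is [1, (4.6)], since the powers of the sample size cancel.

The Parzen densities are $p_{xy}=(k\otimes k)*P$, $p_x=k*P_x$ and $p_y=k*P_y$. Define

$$I=\int p_{xy}\log\frac{p_{xy}}{p_xp_y},\qquad\chi^2=\int\frac{(p_{xy}-p_xp_y)^2}{p_xp_y}.$$

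The integrals extend over the whole space, so an upper bound on $I$ also holds for every discretisation of the two smoothed variables. Jensen's inequality gives

$$I\le\log(1+\chi^2).\tag{2.3}$$

We say that $P$ is *$\delta$-close to independence* if it has a density with respect to $P_x\otimes P_y$ with values in $[1-\delta,1+\delta]$. The ratio $p_{xy}/(p_xp_y)$ then lies in the same interval.

Our results depend on a quantity that involves one variable only. For a non-zero finite signed measure $\mu$ carried by $\operatorname{supp}Q$, let

$$\lambda(Q,\mu)=\frac{\nu(Q)}{\|k*\mu\|^2}\int\frac{(k*\mu)^2}{k*Q},\qquad\Lambda=\sup_{Q,\mu}\lambda(Q,\mu).\tag{2.4}$$

Taking $Q=\mu$ to be a point mass shows that $\Lambda\ge1$. If we change the kernel size, replacing $k$ by $\sigma^{-d}k(\cdot/\sigma)$, and multiply the data by $\sigma$, then $I$, $M$ and $\lambda$ are unchanged. In particular, $\Lambda$ does not depend on the kernel size.

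**Lemma 1 (Reduction to one variable).**

*(a) If $\Lambda<\infty$, then $\chi^2\le2\Lambda^2M$ for every $P$.*

*(b) Let $Q$ and $\mu$ be as in (2.4), finitely supported and with rational weights, and let $\mu(\mathbb R^d)=0$. For small rational $\varepsilon>0$, the distribution $Q\otimes Q+\varepsilon\,\mu\otimes\mu$ is a sample that is $O(\varepsilon)$-close to independence. As $\varepsilon\to0$, it satisfies $I/M\to\lambda(Q,\mu)^2$.*

*Proof.* (a) Let $\mathcal H_x$ be the closure in $\mathcal H$ of the functions $k*\mu$ with $\mu$ carried by $\operatorname{supp}P_x$. By (2.4) and Fatou's lemma, $T_xu=u/\sqrt{p_x}$ defines an operator $\mathcal H_x\to L^2$ with $\|T_x\|^2\le\Lambda/\nu_x$. Define $\mathcal H_y$ and $T_y$ likewise. The tensor $C_{xy}$ belongs to $\mathcal H_x\otimes\mathcal H_y$, and as a function of two variables it equals $p_{xy}-p_xp_y$. Hence

$$\chi^2=\|(T_x\otimes T_y)C_{xy}\|_{L^2}^2\le\Lambda^2\sum_i\frac{\gamma_i^2}{\nu_x\nu_y}\le2\Lambda^2M.$$

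(b) Both marginals equal $Q$, the weights are rational, and $d\mu/dQ$ is bounded. This gives the first assertion. Put $p=k*Q$ and $v=(k*\mu)/p$. Then $v$ is bounded, $\int vp=0$, and $p_{xy}/(p_xp_y)=1+\varepsilon v(x)v(y)$. Taylor expansion gives $I\sim\frac12\varepsilon^2(\int v^2p)^2$. The only non-zero singular value is $\varepsilon\|k*\mu\|^2$, so $M\sim\frac12\varepsilon^2\|k*\mu\|^4/\nu(Q)^2$. ∎

The region where $k*Q\ge\nu(Q)$ contributes at most $1$ to $\lambda$, because $\hat k\le1$. The difficulty lies away from the data, where $k*Q$ can be arbitrarily small.

## 3. THE KERNEL COVARIANCE FOR BOUNDED DATA

We now show that the behaviour away from the data is governed by Krein's condition,

$$\int_1^\infty\frac{-\log\hat k(r)}{r^2}\,dr<\infty.\tag{K}$$

The link between this integral and the existence of compactly supported functions is classical; see [9], and [10] for reproducing kernel Hilbert spaces. We use the standard construction of such functions by infinite convolution, associated with Ingham. We need in addition the estimate (3.2) below: the norm of a distant piece of the kernel is controlled by the height of the kernel near that piece.

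In the lemmas, $C$ denotes constants that depend only on $k$.

**Lemma 2 (Localisation).** *Assume (K). There are a constant $c\ge\sqrt d$, a smooth function $\Theta$ supported in $\{|x|\le c/2\}$, and a weighted $L^2$ norm $\|g\|_*$ of $\hat g$, with the following properties. The translates $\Theta_n=\Theta(\cdot-n)$, $n\in\mathbb Z^d$, sum to one. Any finite family of smooth functions $g_n$ with $\operatorname{supp}g_n\subset\operatorname{supp}\Theta_n$ satisfies*

$$\Big\|\sum_ng_n\Big\|^2\le C\sum_n\|g_n\|_*^2.\tag{3.1}$$

*Moreover,*

$$\|\Theta_n\,k(\cdot-x)\|_*\le C\,k(|x-n|-c)\qquad\text{whenever }|x-n|\ge c.\tag{3.2}$$

*Proof. The norm.* Let $\psi(r)=-\log\hat k(r\sqrt d)$. This function is increasing, so (K) gives $\sum_{l\ge0}2^{-l}\psi(2^{l+1})<\infty$. Form a sequence $a_1,a_2,\dots$ by listing $2^{-l}$ exactly $\lceil\psi(2^{l+1})/\log2\rceil$ times, for each $l\ge0$. This sequence is summable. Set

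$$W(s)=\prod_{j\ge1}(1+a_j^2s^2),\qquad\|g\|_*^2=(2\pi)^{-d}\int|\hat g(\omega)|^2\prod_{i=1}^dW(\omega_i)\,d\omega .$$

For $2^l\le|s|<2^{l+1}$, the factors with $a_j=2^{-l}$ give $W(s)\ge e^{\psi(|s|)}$. Taking $s=\max_i|\omega_i|$, we find $1/\hat k(\omega)\le e^{\psi(1)}\prod_iW(\omega_i)$. Thus $\|g\|\le C\|g\|_*$.

The power series of $W$ has non-negative coefficients. Therefore

$$\|g\|_*^2=\sum_\alpha c_\alpha\int|\partial^\alpha g|^2,\qquad c_\alpha\ge0.$$

Integer translates of a compact set have bounded overlap. Once $\Theta$ is fixed, (3.1) follows by applying the Cauchy–Schwarz inequality pointwise to each $\sum_n\partial^\alpha g_n$.

*The partition of unity.* Put $a_0=1/\sqrt{12}$ and $b=\sqrt3\sum_{j\ge0}a_j$. Let $\theta$ be the density of $\sqrt3\sum_{j\ge0}a_jU_j$, where the $U_j$ are independent and uniform on $[-1,1]$. It is supported in $[-b,b]$. Its integer translates sum to one, since the term $j=0$ is uniform on $[-\frac12,\frac12]$. We take $\Theta=\theta^{\otimes d}$ and $c=2b\sqrt d$.

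For real $s$, we have $(1+s^2/3)\sin^2s\le s^2$. This is clear for $s^2\ge3/2$, and follows otherwise from $\sin^2s\le s^2-s^4/3+2s^6/45$. Together with $|\sinh y|\le|y|\cosh y$, it gives

$$\Big|\frac{\sin(s+iy)}{s+iy}\Big|^2=\frac{\sin^2s+\sinh^2y}{s^2+y^2}\le\frac{\cosh^2y}{1+s^2/3}.$$

Multiplying these bounds over $j$, we obtain

$$|\hat\theta(s+iy)|\le e^{b|y|}G(s),\qquad G(s)=\prod_{j\ge0}(1+a_j^2s^2)^{-1/2}.\tag{3.3}$$

In particular, $\theta$ is smooth. Note also that $\int G^2W<\infty$ and $|(\log G)'|\le b$.

*The estimate.* Let $\varphi_t$ be the centred normal density on $\mathbb R$ with variance $t$. For $x\in\mathbb R$, the Fourier transform of $\theta\,\varphi_t(\cdot-x)$ at $\omega$ is

$$\frac1{2\pi}\int\hat\theta(\omega-\xi)\,e^{-i\xi x-t\xi^2/2}\,d\xi .$$

By symmetry we may assume $x\ge0$. Move the contour to $\xi=v-iy$, where $y=(x-b)_+/t$. By (3.3) and $G(\omega-v)\le G(\omega)e^{b|v|}$, the modulus is at most

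$$\frac{G(\omega)}{2\pi}\,e^{-y(x-b)+ty^2/2}\int e^{b|v|-tv^2/2}dv\le\frac{2G(\omega)}{\sqrt{2\pi t}}\exp\frac{b^2-(|x|-b)_+^2}{2t}.$$

Now let $x\in\mathbb R^d$ with $|x|\ge c$. The distance from $x$ to $[-b,b]^d$ is at least $(|x|-c)+b\sqrt d$, so

$$\sum_i(|x_i|-b)_+^2-db^2\ge(|x|-c)^2.$$

Multiply the one-dimensional bounds and integrate against $\tau$. The Fourier transform of $\Theta\,k(\cdot-x)$ is then bounded in modulus by $2^dk(|x|-c)\prod_iG(\omega_i)$. This proves (3.2) for $n=0$, and translation gives the general case. ∎

For the converse we use Levinson's theorem, in the following form. It is the dual statement of [11, Lemma 2.2]; for $d=1$ see [9, Ch. VII].

*Let $\psi\ge0$ increase to infinity, with $\int_1^\infty\psi(r)r^{-2}dr=\infty$. If $\int_{\mathbb R^d}|f(\omega)|e^{\psi(|\omega|)}d\omega<\infty$, and the inverse Fourier transform of $f$ vanishes on a non-empty open set, then $f=0$ almost everywhere.*

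**Theorem 1 (Kernel covariance and mutual information).** *Let $k$ be of the form (2.1). Let $B\subset\mathbb R^d$ be a closed ball of positive radius, and let $\delta>0$. The following are equivalent, where the constants may depend on $k$, $B$ and $\delta$.*

1. *Condition (K) holds.*
2. *There is a $C$ such that $I\le CJ^2$ for every distribution on $B\times B$.*
3. *There is a $C$ such that $I\le CM$ for every distribution on $B\times B$.*
4. *There is a $C$ such that $I\le CM$ for every sample in $B\times B$ that is $\delta$-close to independence.*

Since $\hat k$ has no zeros, $I=0$ forces $P=P_x\otimes P_y$. Statement 2 is thus a quantitative form of [1, Theorem 1]. The exponent $2$ cannot be increased, because the samples of Lemma 1(b) have $J\asymp\varepsilon$ and $I\asymp\varepsilon^2$.

*Proof.* We may take $B=\{|x|\le R\}$.

*1 ⇒ 2.* Let $\Pi$ be the orthogonal projection onto the closed span of $\{k(\cdot-z):z\in B\}$, and put $s(x)=\|\Pi k(\cdot-x)\|$. Since $C_{xy}=(\Pi\otimes\Pi)C_{xy}$, we have

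$$|p_{xy}(x,y)-p_x(x)p_y(y)|\le J\,s(x)s(y).$$

Both marginal densities are at least $k(|\cdot|+R)$. Therefore

$$I\le\chi^2\le J^2\Big(\int\frac{s(x)^2}{k(|x|+R)}\,dx\Big)^2,\tag{3.4}$$

and it remains to show that the integral converges. The integrand is locally bounded, since $s^2\le k(0)$.

The function $g=\sum_{|n|\le R+c}\Theta_n\,k(\cdot-x)$ agrees with $k(\cdot-x)$ on $B$, and so has the same projection. With $c'=R+2c$, Lemma 2 gives

$$s(x)\le\|g\|\le Ck(|x|-c')\qquad(|x|\ge c').$$

By the Cauchy–Schwarz inequality in (2.1), $k(r)^2\le k(r_1)k(r_2)$ whenever $r_1^2+r_2^2\le2r^2$. For large $|x|$, it follows that

$$k(|x|-c')^2\le k(|x|+R)\,k(|x|/2).$$

The integrand in (3.4) is thus eventually at most $Ck(|x|/2)$, which is integrable.

*2 ⇒ 3 ⇒ 4.* By (2.2), $J^2\le2\nu_x\nu_yM\le2k(0)^2M$. Statement 4 is a special case of statement 3.

*4 ⇒ 1.* Suppose that (K) fails. Let $V$ be the set of functions $k*\mu$, where $\mu$ is finitely supported in $B$, has rational weights, and has total mass zero. We claim that $V$ is dense in $\mathcal H$.

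The closure of $V$ is a subspace, and any $g$ orthogonal to it is constant on $B$. Choose a smooth $\eta\ne0$, supported in $\{|x|\le R/2\}$, with $\int\eta=0$. Then $g*\eta$ vanishes for $|x|<R/2$, and

$$\int|\hat g\hat\eta|\,\hat k^{-1/2}\le(2\pi)^{d/2}\|g\|\,\|\hat\eta\|_{L^2}<\infty .$$

Levinson's theorem with $\psi=-\frac12\log\hat k$ gives $\hat g\hat\eta=0$. The analytic function $\hat\eta$ is non-zero almost everywhere, so $g=0$. This proves the claim.

Now take any $a$ with $|a|>R+1$. By approximating $k(\cdot-a)$ in $\mathcal H$, and hence uniformly, we find $u=k*\mu\in V$ such that $\|u\|^2\le2k(0)$, and $u\ge k(1)/2$ on the unit ball about $a$. Let $Q$ be uniform on $\operatorname{supp}\mu$. Then $\nu(Q)\ge k(2R)$, whereas $k*Q\le k(|a|-R-1)$ on that unit ball. Writing $v_d$ for its volume,

$$\lambda(Q,\mu)\ge\frac{v_d\,k(2R)\,k(1)^2}{8\,k(0)\,k(|a|-R-1)} .$$

The right side tends to infinity with $|a|$. By Lemma 1(b), statement 4 fails. ∎

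## 4. UNIFORM AND SHARP UPPER BOUNDS ON MUTUAL INFORMATION

The constants in Theorem 1 depend on the ratio of the radius of $B$ to the kernel size. Since the kernel size is usually reduced as the sample grows, we next ask for a constant that is free of this dependence.

Let $h(r)=-k'(r)/k(r)>0$, for $r>0$. We say that $k$ has a *regular tail* if $h$ has a limit $h_\infty\in[0,\infty]$ at infinity and, in the case $h_\infty=0$, is eventually non-increasing. This holds whenever $\log k(r)$ is eventually convex or eventually concave. For a regular tail, $h_\infty<\infty$ means that $k$ decays at most exponentially.

**Lemma 3 (Tail estimates).** *Suppose that $k$ has a regular tail with $h_\infty<\infty$.*

*(a) For each $A$, the ratio $k(x)/k(x')$ is bounded on $\{|x-x'|\le A\}$.*

*(b) For every distribution $Q$ and every $f\ge0$, we have $\int(k*f)^2\,(k*Q)\le C\int f^2\,(k*Q)$.*

*Proof.* Part (a) holds because $k$ is continuous and positive, and $h$ is eventually bounded.

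For (b), it suffices to treat $k*Q=k$, since we can then translate and integrate against $Q$. We must show that the integral operator with kernel $k(x-y)\sqrt{k(x)/k(y)}$ is bounded on $L^2$. With $r=|x|$ and $s=|x-y|$, this kernel is at most

$$T=k(s)\sqrt{k(r)/k(r+s)} .$$

If $h_\infty>0$, then $k(s)\le Ce^{-3h_\infty s/4}$ and $k(r)/k(r+s)\le Ce^{5h_\infty s/4}$. Thus $T\le Ce^{-h_\infty s/8}$, and Young's inequality applies.

If $h_\infty=0$, let $h$ be non-increasing on $[r_0,\infty)$, with $r_0>0$. Replace $\log k$ on $[0,r_0]$ by its tangent at $r_0$. This changes $T$ by a bounded factor, and makes $h$ non-increasing everywhere. For $s\le v\le r$, we then have

$$\log\frac{k(r)}{k(r+s)}\le s\,h(r)\le v\,h(v)\le2\log\frac{k(v/2)}{k(v)}.\tag{4.1}$$

On $\{s\le r\}$, the choice $v=s$ gives $T\le k(s/2)$, and Young's inequality applies again. On $\{s>r\}$, interchange $r$ and $s$ in (4.1), and average the choices $v=r$ and $v=s$. This gives

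$$T^2=k(r)k(s)\,\frac{k(s)}{k(r+s)}\le k(r/2)\,k(s/2),$$

so this part of the operator is Hilbert–Schmidt. ∎

**Theorem 2 (Uniform bound).** *Let $k$ be of the form (2.1), with a regular tail, and let $\delta>0$. The following are equivalent.*

1. *Condition (K) holds and $h_\infty<\infty$.*
2. *$\Lambda<\infty$.*
3. *There is a $C$ such that $I\le CM$ for every sample in $\mathbb R^d\times\mathbb R^d$ that is $\delta$-close to independence.*

*When these hold, every compactly supported $P$ satisfies, at every kernel size,*

$$I\le\log(1+2\Lambda^2M).\tag{4.2}$$

*Proof. 1 ⇒ 2.* Fix $Q$, and write $F=\operatorname{supp}Q$, $p=k*Q$ and $\nu=\nu(Q)$. Let $f$ be bounded and compactly supported. We construct $g\in\mathcal H$ such that

$$g=k*f\ \text{ on }F,\qquad\nu\|g\|^2\le C\int f^2p,\tag{4.3}$$

with $C$ depending only on $k$.

Let $N$ be the finite set of $n\in\mathbb Z^d$ for which $\Theta_n$ does not vanish identically on $F$. Let $U$ be the union of the balls of radius $c$ about these points. Every point of $U$ is within $3c/2$ of $F$, so Lemma 3(a) gives $\nu\le Cp$ on $U$. Put $f_1=f\mathbf 1_U$ and $f_2=f-f_1$, and define

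$$g=k*f_1+\sum_{n\in N}\Theta_n\cdot(k*f_2).$$

This agrees with $k*f$ on $F$. For the first term,

$$\nu\|k*f_1\|^2=\nu(2\pi)^{-d}\int\hat k\,|\hat f_1|^2\le\nu\int_Uf^2\le C\int f^2p .$$

For the remaining terms, Minkowski's inequality, (3.2) and Lemma 3(a) give

$$\|\Theta_n\cdot(k*f_2)\|_*\le C\int_{U^c}|f(x)|\,k(|x-n|-c)\,dx\le C\,(k*|f|)(z),$$

for every $z$ in the unit cube centred at $n$. These cubes have disjoint interiors and lie in $U$. By (3.1) and Lemma 3(b),

$$\nu\Big\|\sum_{n\in N}\Theta_n\cdot(k*f_2)\Big\|^2\le C\nu\int_U(k*|f|)^2\le C\int(k*|f|)^2p\le C\int f^2p .$$

This proves (4.3).

Now let $u=k*\mu$, with $\mu$ carried by $F$. Then

$$\int fu=\int(k*f)\,d\mu=\langle g,u\rangle\le\|u\|\Big(\frac C\nu\int f^2p\Big)^{1/2}.$$

Taking $f=(u/p)\mathbf 1_{\{|x|\le R\}}$ and letting $R\to\infty$ gives $\lambda(Q,\mu)\le C$.

*2 ⇒ 3.* Lemma 1(a) and (2.3) give (4.2), and hence $I\le2\Lambda^2M$.

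*3 ⇒ 1.* Condition (K) follows from Theorem 1. Suppose that $h_\infty=\infty$. Let $Q$ put masses $1-q$ and $q$ at the points $0$ and $a$, and let $\mu$ put masses $-1$ and $1$ there. Then $\|k*\mu\|^2\le2k(0)$. As $q\to0$ through the rationals, $k*Q\to k$ and $\nu(Q)\to k(|a|)$.

On the unit ball about $a+2a/|a|$ we have $k\le k(|a|+1)$, and also $k*\mu\ge k(3)/2$ if $|a|$ is large. By Fatou's lemma,

$$\liminf_{q\to0}\lambda(Q,\mu)\ge\frac{v_d\,k(3)^2}{8k(0)}\cdot\frac{k(|a|)}{k(|a|+1)}.$$

The last ratio equals $\exp\int_{|a|}^{|a|+1}h$, which tends to infinity. By Lemma 1(b), statement 3 fails. ∎

We turn to the optimal form of the bound, for scalar variables as in [1, Section 4]. Consider the scale mixtures of Laplace densities,

$$k(x)=\int_0^\infty\frac a2\,e^{-a|x|}\,\kappa(da),\qquad x\in\mathbb R,\tag{4.4}$$

where $\kappa$ is a probability measure on $(0,\infty)$ with finite mean. These kernels are of the form (2.1), since each Laplace density is. They are also Green functions, which allows us to use the classical contraction and balayage argument of potential theory, due to Beurling and Deny; see [12]. For the Laplace kernel itself, the related sign pattern of the inverse Gram matrix has been applied to kernel entropies by Miller [13].

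**Theorem 3 (Sharp bound).** *(a) Let $d=1$, and let $k$ be of the form (4.4). Then $\Lambda=1$, and every compactly supported $P$ satisfies*

$$I\le\log(1+2M).\tag{4.5}$$

*If $P$ is $\delta$-close to independence, then also $I\le(1+\delta)M$.*

*(b) For every kernel (2.1), in any dimension, and every $t>0$,*

$$\sup\{I:\ P\text{ is a sample with }M\le t\}\ge\log(1+2t).$$

*In particular, equality holds for the kernels (4.4).*

*Proof.* (a) We have $\hat k(\omega)=\int a^2(a^2+\omega^2)^{-1}\kappa(da)$, which is a Stieltjes function of $\omega^2$. The reciprocal of a non-zero Stieltjes function is a Bernstein function [14, Theorem 7.3]. By the Lévy–Khintchine representation [14, Theorem 3.2], and since $\hat k(0)=1$,

$$1/\hat k(\omega)=1+\beta\omega^2+\int_0^\infty(1-e^{-s\omega^2})\,\zeta(ds)$$

for some $\beta\ge0$ and some positive measure $\zeta$. Plancherel's theorem now gives

$$\|g\|^2=\int g^2+\beta\int(g')^2+\frac12\iiint(g(x)-g(y))^2\varphi_{2s}(x-y)\,dx\,dy\,\zeta(ds),$$

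where the middle term is omitted if $\beta=0$. Thus $g\in\mathcal H$ implies $|g|\in\mathcal H$, and $\||g|\|\le\|g\|$.

Suppose first that $Q$ has finite support $\{x_1,\dots,x_n\}$. The Gram matrix $K$ of these points is positive definite. Let $w_i$ be the element of $\operatorname{span}\{k(\cdot-x_j)\}$ that equals $1$ at $x_i$ and $0$ at the other points. It is the unique function of least norm in $\mathcal H$ with these values. Since $|w_i|$ takes the same values, we conclude that $w_i\ge0$.

Put $e_i=\int w_i$ and $E=\operatorname{diag}(e_i)$. Integrating the identity $k(\cdot-x_j)=\sum_iK_{ji}w_i$ shows that $KE$ is a stochastic matrix. The symmetric matrix $K^{1/2}EK^{1/2}$ is similar to $KE$, and so has eigenvalues at most one. Hence $KEK\preceq K$.

Let $u=k*\mu$ and $p=k*Q$, and identify $\mu$ with its vector of weights. Then $u=\sum_iu(x_i)w_i$ and $p=\sum_ip(x_i)w_i$. Since $w_i\ge0$, the Cauchy–Schwarz inequality gives $u^2/p\le\sum_iw_i\,u(x_i)^2/p(x_i)$. Therefore

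$$\nu(Q)\int\frac{u^2}p\le\sum_ie_i\,u(x_i)^2=\mu^\top KEK\mu\le\mu^\top K\mu=\|u\|^2 .$$

For general $Q$ and $\mu$, move their mass to increasingly fine finite nets in $\operatorname{supp}Q$, and mix the first measure with a vanishing proportion of the uniform distribution on the net. The resulting $Q_n,\mu_n$ satisfy $k*Q_n\to k*Q$ and $k*\mu_n\to k*\mu$, in $\mathcal H$ and hence uniformly. In particular, $\liminf\nu(Q_n)\ge\nu(Q)$. Fatou's lemma gives $\lambda(Q,\mu)\le1$.

Thus $\Lambda=1$, and (4.5) follows from Lemma 1(a) and (2.3). For the last assertion, we use

$$(1+z)\log(1+z)-z\le\tfrac12(1+|z|)z^2\qquad(z\ge-1).$$

For $z\ge0$ the left side is at most $z^2/2$. For $z<0$ it equals $\sum_{j\ge2}|z|^j/(j(j-1))$, which is at most $(z^2+|z|^3)/2$. Substituting $z=p_{xy}/(p_xp_y)-1$ and integrating against $p_xp_y$ gives $I\le\frac12(1+\delta)\chi^2\le(1+\delta)M$.

(b) We use the familiar inner product construction of a matrix with small non-trivial singular values. Choose a prime $\ell$ and a proper subset $A\subset\mathbb F_\ell$, such that $q=|A|/\ell$ exceeds $1/(1+2t)$. The excess can be made arbitrarily small.

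Consider the alphabet $\mathbb F_\ell^j\times\mathbb F_\ell$, of size $n=\ell^{j+1}$. Take the uniform distribution on the pairs of symbols $(v,s),(v',s')$ with $v\cdot v'+s+s'\in A$. Its marginals are uniform, and its mutual information is $\log(1/q)$. Its difference from the product of its marginals is the matrix $D/n$, where $D$ has entries

$$n^{-1}\big(q^{-1}\mathbf 1_A(v\cdot v'+s+s')-1\big).$$

The singular values $\rho_i$ of $D$ satisfy $\sum_i\rho_i^2=1/q-1$.

Expand $q^{-1}\mathbf 1_A-1$ in the $\ell-1$ non-trivial additive characters of $\mathbb F_\ell$. The coefficients have modulus at most one. Each character contributes $n^{-1}$ times the Kronecker product of a Fourier matrix, of norm $\ell^{j/2}$, and a rank one matrix, of norm $\ell$. Hence $\max_i\rho_i\le\ell^{1-j/2}$, and

$$-\frac12\sum_i\log(1-\rho_i^2)\longrightarrow\frac12\Big(\frac1q-1\Big)<t\qquad(j\to\infty).$$

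Fix $j$ so large that $\max_i\rho_i<1$ and the left side is less than $t$.

Now form a sample by placing the $n$ symbols at sites in $\mathbb R^d$, and let the distances between the sites tend to infinity. Their Gram matrix $K$ tends to $k(0)$ times the identity, and $\nu_x,\nu_y\to k(0)/n$. The $\gamma_i$ are the singular values of $K^{1/2}(D/n)K^{1/2}$, so $\gamma_i^2/(\nu_x\nu_y)\to\rho_i^2$. Thus $M<t$ eventually.

Rounding the smoothed variables to the nearest sites recovers the symbols with probability tending to one. The data processing inequality, and continuity of mutual information on a finite alphabet, give $\liminf I\ge\log(1/q)$. Letting $q\downarrow1/(1+2t)$ completes the proof. ∎

Letting $t\to0$ in (b) shows that the unrestricted inequality $I\le CM$ requires $C\ge2$, for every kernel (2.1). The kernels (4.4) attain $C=2$, and attain the constant $1$ proposed in [1] in the limit $\delta\to0$.

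We close this section with two consequences for kernels with $\Lambda<\infty$. First, the bound passes to the mutual information of the underlying variables. Draw $m$ i.i.d. pairs from any distribution of $(\mathsf x,\mathsf y)$ on $\mathbb R^d\times\mathbb R^d$, and let $M_m$ be their KMI at any kernel size $\sigma_m\to0$. Almost surely, the Parzen estimates converge weakly to this distribution. Since relative entropy is jointly weakly lower semicontinuous, (4.2) yields

$$I(\mathsf x;\mathsf y)\le\liminf_{m\to\infty}\log(1+2\Lambda^2M_m)\qquad\text{almost surely.}$$

Second, the argument extends to $N$ variables with a compactly supported joint distribution. Let $S$ be the squared norm of the embedding of $P-\bigotimes_jP_j$ in $\mathcal H^{\otimes N}$, which is the joint independence criterion discussed in [5]. The proof of Lemma 1(a), with $N$ tensor factors, bounds the Kullback–Leibler divergence of the joint Parzen density from the product of its marginals by $\log\big(1+\Lambda^NS/\prod_j\nu(P_j)\big)$.

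## 5. RESULTS FOR STANDARD KERNELS

Table 1 applies Theorems 1 and 2 to common kernels. All of them are of the form (2.1), and have regular tails. The Matérn and Student profiles are Fourier transforms of one another. For $0<\alpha<2$, the transform of $e^{-r^\alpha}$ is a multiple of a stable density, and is of order $r^{-d-\alpha}$ at infinity.

**Table 1.** Existence of a constant $C$ with $I\le CM$, in any dimension $d$. Profiles are given up to normalisation.

| Kernel | $-\log\hat k(r)$ | $h_\infty$ | Data in a fixed ball | All data and kernel sizes |
|---|---|---|---|---|
| Laplace, $e^{-r}$ | $O(\log r)$ | $1$ | yes | yes |
| Matérn, $r^\alpha K_\alpha(r)$, $\alpha>0$ | $O(\log r)$ | $1$ | yes | yes |
| $e^{-r^\alpha}$, $0<\alpha<1$ | $O(\log r)$ | $0$ | yes | yes |
| $e^{-r^\alpha}$, $1<\alpha<2$ | $O(\log r)$ | $\infty$ | yes | no |
| Gaussian, $e^{-r^2}$ | $\asymp r^2$ | $\infty$ | no | no |
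| Student, $(1+r^2)^{-\beta}$, $\beta>d/2$ | $\asymp r$ | $0$ | no | no |

When $d=1$, the profiles in the first and third rows are completely monotone, and hence of the form (4.4). The sharp bound (4.5) therefore applies to them, as it does to $(1+r)^{-\beta}$ with $\beta>1$.

The fourth and sixth rows show that neither of the two conditions in Theorem 2 implies the other. Smoothness alone is not the obstruction: the stable densities, with $\hat k(r)=e^{-r^\alpha}$ and $0<\alpha\le2$, are all infinitely differentiable, and satisfy (K) exactly when $\alpha<1$.

The negative entries concern the Parzen estimate on the whole space, with the KMI normalised on the sample as in [1, (4.6)]. They do not contradict the intermediate bound of [1], which uses the minimum of the density estimate over a grid. They show that the passage from that minimum to the minimum over the sample requires a condition on the kernel.

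## 6. CONCLUSIONS

For Gaussian scale mixture kernels and data in a fixed ball, we have shown that Krein's condition decides whether the squared KC and the KMI control the Parzen mutual information linearly. For Laplace and Matérn kernels, the KMI bound holds in every dimension, with a constant independent of the data and the kernel size. For scale mixtures of Laplace kernels on the line, the optimal bound is $\log(1+2M)$, and no kernel in the class does better.

Two questions remain open. We have not determined $\Lambda$ for the Laplace kernel when $d\ge2$, and we have no explicit replacement for the condition $h_\infty<\infty$ when the tail is irregular.
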